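# Contested but Certifiable: The Instance-Optimal Cost of Evaluating LLMs When Humans Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that certify a language model's failure rate with an imperfect judge treat a human label as the truth. On subjective tasks a human label is only one vote, and the majority opinion is latent. We determine how many votes certification then requires, for every judge and every pattern of human disagreement. The answer is a formula in two curves: the cost of labelling responses to a given accuracy, and the cost of auditing those that pass. The formula holds at finite sample sizes, up to universal constants in the vote count and the certification margin. An exactly valid multilevel test attains it. No adaptive procedure beats it, even one designed for the true distribution. The formula shows that a judge's error rate does not determine its value, and that a perfect judge saves only a constant factor when near-ties are common. It also shows that the known $\epsilon^{-2}\log^2(1/\epsilon)$ cost of nested Monte Carlo estimation of a probability is optimal.

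## 1 Introduction

To certify a large language model (LLM) is to reject the hypothesis that its failure rate is at least $\alpha$. Feng et al. (2026) do this by combining many judge labels with a few human labels. They ask when the judge reduces the need for humans, and they leave open the case where humans disagree and the ground truth is latent. That case includes toxicity, hate speech and safety, the tasks in their experiments.

Suppose a response fails when at least half of the annotator population would reject it. One vote per response does not identify the failure rate. If every response is rejected by 30% of annotators, the rate is zero. If half of the responses are rejected by 60% and the rest by nobody, the rate is one half. Single votes look the same in both cases. Repeated votes separate them, but a near-tie can absorb arbitrarily many votes.

We therefore ask: *given an arbitrary judge and arbitrary disagreement, how many human votes does a valid certificate need?*

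Let $L(v)$ be the average number of votes per response needed to label responses with error $v$, using the judge for free. Let $H(v)$ be the cost of auditing passing responses with false-alarm mass $v$. Section 3 defines both. If the failure rate is $\alpha-\epsilon$ and the significance level is $\zeta$, the answer is $\log(1/\zeta)$ times

$$
\Gamma(\epsilon)=\left(\frac1\epsilon\int_\epsilon^\infty\sqrt{\frac{L(v)}{v}}\,dv\right)^2+\frac{H(\epsilon)}{\epsilon}. \tag{1}
$$

**Contributions.**

1. **Exact validity.** We give a test that controls Type-I error with no assumption on the judge or on how often annotators are nearly tied (Theorem 5.1).
2. **Instance optimality.** Formula (1) characterizes the cost at every distribution (Theorem 5.2). The lower bound is our main result. At high confidence, one procedure attains it without knowing the distribution (Theorem 5.3).
3. **The value of a judge.** We compute the cost when near-ties follow a power law (Theorem 6.1), and obtain a sharp lower bound for nested simulation (Corollary 6.2).

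## 2 Related Work

**Evaluation with imperfect judges.** Prediction-powered inference (PPI) corrects judge labels with trusted labels (Angelopoulos et al., 2023). Chen et al. (2026) identify the efficient correction, and Shen et al. (2026) use constraints on the judge's error rates. Zrnic and Candès (2024) and Gao et al. (2026) choose adaptively which items to label. Dorner et al. (2025) bound the savings from weak judges. *In these works one human query reveals the outcome being averaged. Here no finite number of queries need reveal it.*

**Populations of coins.** Without a judge, our problem is to bound the fraction of coins with bias at least $1/2$. Lee and Valiant (2021) is the closest earlier work. They assume that every bias is at least $\Delta$ away from $1/2$, and prove that estimating a fraction $R$ takes $\Theta(R\epsilon^{-2}\Delta^{-2}\log(1/\zeta))$ flips in the worst case. Our Lemma B.1 is a version of their reduction from adaptive algorithms to single-coin rules. Brennan et al. (2020) give conservative estimates from non-adaptive data. Wang et al. (2022) study related functionals under regularity assumptions. *We assume no gap, allow any judge, and match the bounds at each distribution.*

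**Multilevel estimation.** Our test uses the telescoping sum of multilevel Monte Carlo (Giles, 2008) and a betting-style confidence bound (Waudby-Smith and Ramdas, 2024). Giles and Haji-Ali (2019) estimate the probability that a conditional mean is positive at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$, under density and moment conditions. Our notion of instance optimality, including the constant rescaling of $\epsilon$, follows Valiant and Valiant (2017). *The multilevel idea is established. We prove that it is optimal on every instance of the voting problem once an audit is added.*

## 3 Certification Setting

An *item* is a prompt and its response. It has a judge output $J$ in a finite set, which may encode a verdict, a confidence score, a panel of judges or a response type. It also has an unobserved margin $\theta\in[-1,1]$. Given $(J,\theta)$, votes are independent and equal $+1$ (reject) with probability $(1+\theta)/2$, and $-1$ otherwise. Items are i.i.d. with $(J,\theta)\sim\nu$. The ground truth and failure rate are

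$$
S_M=\mathbf 1\{\theta\ge0\},\qquad R_M=\mathbb E_\nu S_M .
$$

Error-free human labels are the special case $\theta\in\{-1,1\}$.

A *procedure* sees the judge outputs of an unlimited pool of items and buys votes one at a time. It may randomize, revisit items and stop adaptively. It is *valid* if it certifies with probability at most $\zeta$ under every law with $R_M\ge\alpha$. Throughout, $0<\alpha<1$, $0<\zeta\le0.1$ and $\ell=\log(1/\zeta)$.

Fix $\nu$ with $\epsilon=\alpha-R_M>0$. Define $T^*(\nu)$ as the infimum of the expected number of votes under $\nu$, over valid procedures that certify with probability at least $1/2$ under $\nu$. These procedures may be tailored to $\nu$.

A *rule* works on one item. It sees $J$, buys votes sequentially and outputs a bit, stopping almost surely for every $(J,\theta)$. It may randomize, and it may buy no votes.

- **Labelling curve.** $L(v)$ is the infimum of $\mathbb E_\nu[\text{votes}]$ over rules $A$ with $\mathbb P_\nu(A\ne S_M)\le v$.
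- **Audit curve.** An *audit* is a rule $G$ that flags (outputs 1) with probability at least $1/2$ for every $J$ and every $\theta\ge0$. $H(v)$ is the infimum of $\mathbb E_\nu[\text{votes}\cdot\mathbf 1\{S_M=0\}]$ over audits with $\mathbb P_\nu(G=1,S_M=0)\le v$.

Both curves are nonincreasing, and $L(v)=0$ once the judge alone achieves error $v$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only universal constants, except in Theorem 6.1 and its proof.

## 4 Multilevel Hypothesis Testing: Procedure

The test applies cheap labelling rules to many items and corrects them with better rules on fewer items. It then audits items that the best rule passes. The audit makes the estimate conservative even if every labelling rule is wrong.

> **Algorithm 1: Multilevel test with audit**
>
> **Input:** rules $A_1,\dots,A_K$ with $A_K\equiv0$; an audit $G$; $\lambda>0$; integers $N_0,\dots,N_{K-1}\ge4\lambda$. Each run of a rule uses fresh votes.
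>
> 1. For $1\le k<K$, compute $D_k=A_k-A_{k+1}$ on each of $N_k$ fresh items.
> 2. Compute $D_0=2(1-A_1)G$ on each of $N_0$ fresh items, running $G$ only if $A_1=0$.
> 3. Set $\hat R=\sum_kN_k^{-1}\sum_iD_{k,i}$ and $\hat V=\sum_kN_k^{-2}\sum_iD_{k,i}^2$.
> 4. Certify if $\hat R+\lambda\hat V+\ell/\lambda\le\alpha$.

If $K=3$, $A_1$ is an error-free human and $A_2$ is the judge, step 1 gives the PPI estimator.

## 5 Multilevel Hypothesis Testing: Guarantees

### 5.1 Type-I Error

**Theorem 5.1.** *Algorithm 1 is valid for every choice of its inputs.*

The proof is in Appendix A.1.

**Implication: a wrong judge model cannot inflate the Type-I error.** The rules may be designed from past experience or from separate pilot data.

### 5.2 Multilevel Testing vs All Valid Procedures

**Theorem 5.2.** *There is a universal constant $C$ such that, for every $\nu$ with $\epsilon=\alpha-R_M>0$,*

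$$
C^{-1}\,\ell\,\Gamma(C\epsilon)\ \le\ T^*(\nu)\ \le\ C\,\ell\,\Gamma(\epsilon/50).
$$

*Algorithm 1 achieves the upper bound.*

The upper bound is proved in Appendix A.2 and the lower bound in Appendix B.

The difficulty in the lower bound is that a procedure need not label any item. It can pool weak evidence across items, and one vote can carry information about many scales of $\theta$. We first measure how much information the procedure collects at each scale. We then run its own sampling rule repeatedly on a single item, which produces labelling rules at all accuracies. Their weighted costs add up to at most a constant times the cost of the procedure.

**Implication: how to compare judges.** Up to constants, a judge affects certification only through $L$ and $H$. The whole labelling curve matters, including how much the judge helps once votes are being bought.

### 5.3 Multilevel Testing vs an Oracle

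The benchmark $T^*$ describes an oracle that knows $\nu$ but must remain valid if that knowledge is false.

**Theorem 5.3.** *For each $\zeta$ there is a valid procedure, not depending on $\nu$, with the following property. For every $\nu$ with $\epsilon>0$, the probability that it certifies within $C\ell\,\Gamma(\epsilon/50)$ votes tends to one as $\zeta\to0$.*

The proof is in Appendix A.3.

**Implication: the gap to a valid oracle closes.** At high confidence, learning how the judge and annotators behave costs less than verifying the model.

## 6 Case Studies: What Is a Judge Worth?

Assume that near-ties follow a power law. For some $\beta>0$ and all $0<t\le1$,

$$
\mathbb P(0\le\theta\le t)\asymp t^\beta\asymp\mathbb P(-t\le\theta<0). \tag{2}
$$

A bounded density that stays positive near $\theta=0$ gives $\beta=1$. We compare two binary judges with the same error rate $\eta\le1/2$.

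- **Judge A** errs with probability $\eta$ independently of $\theta$, so $\mathrm{FPR}=1-\mathrm{TPR}=\eta$.
- **Judge B** is correct when $|\theta|$ exceeds a cutoff and tosses a fair coin otherwise.

**Theorem 6.1.** *Under (2), for small $\epsilon$, the order of $T^*/\ell$ is as follows. The constants depend only on $\beta$ and the constants in (2).*

| | Judge A | Judge B |
|---|---|---|
| $\beta<1$ | $\epsilon^{-2/\beta}$ | $\epsilon^{-2/\beta}$ |
| $\beta=1$ | $\epsilon^{-2}\,(1+\eta\log_+^2(\eta/\epsilon))$ | $\epsilon^{-2}\,(1+\log_+^2(\eta/\epsilon))$ |
| $1<\beta<2$ | $\eta\,\epsilon^{-2}+\epsilon^{-2/\beta}$ | $\eta^{2-2/\beta}\epsilon^{-2}+\epsilon^{-2/\beta}$ |
| $\beta>2$ | $\eta\,\epsilon^{-2}+\epsilon^{-1}$ | $\eta\,\epsilon^{-2}+\epsilon^{-1}$ |

*The first row holds for every judge, including a constant one.*

Judge A with $\eta=1/2$ is equivalent to having no judge. For $\beta<1$, no judge saves more than a constant factor. For $\beta=1$, Judge A multiplies the leading term by $\eta$, while Judge B leaves its order unchanged at any fixed $\eta>0$. A judge that errs where humans disagree is worth much less than its accuracy suggests.

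**Corollary 6.2.** *Let $\nu$ be uniform on $[-1/2,1/2]$, with no judge. Suppose an adaptive estimator of $R_M$ has root mean squared error at most $\epsilon$ under every law between $\nu/2$ and $3\nu/2$. Then it uses $\Omega(\epsilon^{-2}\log^2(1/\epsilon))$ votes in expectation under $\nu$.*

This matches the rate of Giles and Haji-Ali (2019), including both logarithms. We know of no earlier matching lower bound. Both results are proved in Appendix C.

## 7 Conclusion

When the ground truth is a latent majority, two single-item curves determine the cost of certification. A multilevel test with an audit attains that cost for every judge and every pattern of disagreement.

**Limitations.** The constants in the lower bound are very large, so it describes scaling and should not be used to plan sample sizes. Theorem 5.3 is asymptotic in $\zeta$. We treat judge calls as free, and votes as binary and conditionally independent. We report no experiments.

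## Appendix A: Validity and Upper Bounds

### A.1 Proof of Theorem 5.1

Given $(J,\theta)$, let $a$ and $g$ be the means of $A_1$ and $G$. The conditional means of the $D_k$ sum to $a+2(1-a)g$. This is always nonnegative, and it is at least 1 when $\theta\ge0$. Hence $\sum_k\mathbb ED_k\ge R_M$ under every law.

For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Apply this to each of the independent variables $x=\lambda D_{k,i}/N_k$. With $W=\lambda(\alpha-\hat R)-\lambda^2\hat V$,

$$
\mathbb Ee^{W}\le e^{\lambda\alpha}\prod_k\left(1-\lambda\mathbb ED_k/N_k\right)^{N_k}\le e^{\lambda(\alpha-R_M)}.
$$

The test certifies exactly when $W\ge\ell$. Under the null the right side is at most 1, so Markov's inequality gives the result. ∎

### A.2 Proof of the upper bound in Theorem 5.2

Put $\delta=\epsilon/50$ and $\lambda=\ell/\delta$. Let $K$ be least with $2^K\delta\ge1$, and fix $\iota>0$. For $k<K$, choose $A_k$ with error at most $2^k\delta$ and cost at most $c_k=L(2^k\delta)+\iota$.

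Choose an audit with false-alarm mass at most $\delta$ and cost at most $h=H(\delta)+\iota$ on passing items. Make it stop and flag whenever it would exceed $h/\delta$ votes. By Markov's inequality, its false-alarm mass is now at most $2\delta$. Its expected cost in step 2 is at most $h+2\delta\cdot h/\delta=3h$ per item.

Let $\Sigma=\sum_{1\le k<K}\sqrt{2^k\delta c_k}$, and take

$$
N_0=\lceil4\lambda\rceil,\qquad N_k=\left\lceil4\lambda+\lambda\delta^{-1}\Sigma\sqrt{2^k\delta/c_k}\right\rceil .
$$

Under $\nu$ we have $\mathbb P(D_0\neq0)\le4\delta$, and $\mathbb ED_k^2\le3\cdot2^k\delta$ for $k\ge1$. Therefore

$$
\mathbb E\hat R\le R_M+10\delta,\qquad \operatorname{Var}\hat R\le\mathbb E\hat V\le7\delta/\lambda\le4\delta^2. \tag{3}
$$

Each of the events $\hat R\le R_M+14\delta$ and $\lambda\hat V\le28\delta$ has probability at least $3/4$. On their intersection, the quantity in step 4 is at most $R_M+43\delta<\alpha$.

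Since $\sum_kc_k\le\Sigma^2/\delta$, the expected cost is $\lesssim\lambda h+\lambda\Sigma^2/\delta$. Monotonicity of $L$ gives

$$
\sqrt{2^k\delta\,L(2^k\delta)}\le2\int_{2^{k-1}\delta}^{2^k\delta}\sqrt{L(v)/v}\,dv .
$$

Letting $\iota\to0$ gives $T^*\lesssim\ell\,\Gamma(\delta)$. ∎

### A.3 Proof of Theorem 5.3

Suppose an audit buys a first vote with probability $\pi_j$ when $J=j$. It must then flag without voting with probability at least $1/2-\pi_j$. Averaging over passing items gives

$$
H(v)\ge(1-R_M)/2-v. \tag{4}
$$

Since $1-R_M\ge\epsilon$, it follows that $\Gamma(\epsilon/50)\ge24$.

Call an input of Algorithm 1 a *design* if $\lambda$ is rational and its rules use boundedly many votes and rational probabilities. There are countably many designs.

By (3), the input from A.2 for $\zeta=0.1$ has $\mathbb E_\nu W\ge33$. Truncate its rules at a large number of votes. Let its audit flag outright with a small extra probability, so that the audit condition holds with slack. Then approximate its parameters by rationals. This gives a design with $\mathbb E_\nu W\ge4$ and expected cost $\lesssim\Gamma(\epsilon/50)$.

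Enumerate the designs. Keep the first $m$, where $m$ is largest such that $m$ and the deterministic bounds on their $|W|$ and vote counts are all at most $\ell^{1/10}$. Then $m\to\infty$ as $\zeta\to0$. Run each kept design $\lceil\sqrt\ell\rceil$ times, at total cost $o(\ell)$. By Chebyshev's inequality and a union bound, with probability tending to one, all empirical means of $W$ and of cost are accurate to $\ell^{-1/20}$.

Among designs with empirical mean of $W$ at least 3, select the empirically cheapest. If there is none, do not certify. Run the selected design $\lceil\ell\rceil$ more times, and certify if the new values of $W$ sum to at least $\ell$. This is valid by A.1, conditionally on the pilot. When the pilot is accurate and $\ell$ is large, the selected design has $\mathbb EW\ge2$ and expected cost $\lesssim\Gamma(\epsilon/50)$. Chebyshev's inequality then gives both the power and the vote bound. ∎

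## Appendix B: Proof of the Lower Bound in Theorem 5.2

Fix a valid procedure with power at least $1/2$ and expected cost $T<\infty$ under $\nu$. Put $\lambda=\ell/\epsilon$. A *stratum* is a value $j$ of $J$, and $\nu_j$ is the unnormalized law of $\theta$ on it. We count $\theta=0$ as having sign $+$. For a measure $\mu$, write $|\mu|$ for its mass and $\mu^y$ for its mass of sign $y$.

### B.1 Reduction to one item

Given a stopping time on one item's votes, let $Q_\theta$ be the law of the stopped vote sequence. Non-termination counts as one extra outcome of infinite length. Write $Q\mu=\int Q_\theta\,d\mu$.

**Lemma B.1.** *There are numbers $\rho_j\ge0$ and randomized stopping times $\tau_j\ge1$ such that $T=\sum_j\rho_j\int\mathbb E_\theta\tau_j\,d\nu_j$. Moreover, every null law $\nu'$ with the same $J$-marginal satisfies*

$$
\sum_j\rho_j\,\mathrm{KL}(Q\nu_j\,\|\,Q\nu_j')\ge\ell/6. \tag{5}
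$$

*Proof.* For a vote sequence $u$, let $\nu_j(u)=\int\prod_i\frac{1+\theta u_i}{2}\,d\nu_j$. Let $Z_j(u)$ be the expected number of votes bought on items in stratum $j$ whose current history is $u$. Given everything observed, such a vote equals $b$ with probability $\nu_j(ub)/\nu_j(u)$. Hence $Z_j(ub)\le Z_j(u)\nu_j(ub)/\nu_j(u)$.

So $\rho_j(u)=Z_j(u)/\nu_j(u)$, with $0/0=0$, is nonincreasing as $u$ is extended. Put $\rho_j=\rho_j(\emptyset)$. Let $\tau_j$ be the first time that $\rho_j(u)\le U\rho_j$, where $U$ is uniform on $(0,1)$. If $\rho_j=0$, take $\tau_j=1$. Under $\rho_j\nu_j$, this rule buys a vote at history $u$ with mass exactly $Z_j(u)$. Summing over $u$ gives the cost identity.

By the chain rule, the divergence between the procedure's transcripts under $\nu$ and $\nu'$ is $\sum_{j,u}Z_j(u)$ times the divergence of the next vote at $(j,u)$. The chain rule gives the same expression for the left side of (5). By data processing it is at least $\ell/2-\log2\ge\ell/6$. ∎

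### B.2 Comparing nearby margins

Fix a stratum and drop $j$. Define the *difficulty* $n(\theta)$ as the largest power of 4 not exceeding $\theta^{-2}$, with $n(0)=\infty$. For powers of four $m,n\ge1$, put

$$
\kappa(\theta)=\rho\,\mathbb E_\theta\tau,\qquad g(m)=\frac{\rho\,\mathbb E_0(\tau\wedge m)^2}{m},\qquad f(n)=\sum_{m\le n}g(m),\qquad f(0)=0 .
$$

**Lemma B.2.** *Let $n$ be a power of 4 with $n\le n(\theta),n(\theta'),n(\theta'')$.*

*(a) $\rho\,\mathbb E_\theta(\tau\wedge n)\asymp f(n)$ and $\rho\,\mathbb P_\theta(\tau\ge n)\lesssim g(n)/n$.*

*(b) $\rho\sum_{n/4\le|u|<n}(Q_\theta(u)-Q_{\theta'}(u))^2/Q_{\theta''}(u)\lesssim(\theta-\theta')^2g(n)$.*

*(c) Run a $\mathrm{Poisson}(x\rho)$ number of independent copies of $\tau$ on one item, and let $N$ be one plus the total number of votes. Then $\mathbb E_\theta N=1+x\kappa(\theta)$ and $\mathbb P_\theta(N<n)\le\exp(1-c\,xf(n)/n)$.*

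*Proof.* Let $S_t$ be the sum of $t$ votes. We first show that every bounded stopping time $\sigma\ge1$ satisfies

$$
\mathbb E_0\left[\sigma^2\cosh(8S_\sigma/\sqrt\sigma)\right]\lesssim\mathbb E_0\sigma^2. \tag{6}
$$

Let $U_t=t^2\cosh(8S_t/\sqrt t)$ and $w=8|S_t|/\sqrt{t+1}$ for $t\ge1$. Then

$$
\mathbb E_0[U_{t+1}\mid S_t]=(t+1)^2\cosh(8/\sqrt{t+1})\cosh w\le(t^2+Ct)\cosh w .
$$

By convexity, $U_t=t^2\cosh(w\sqrt{1+1/t})\ge t^2\cosh w+0.4\,tw\sinh w$. The drift is thus at most $t(C\cosh w-0.4\,w\sinh w)\le C't$. Since $U_1$ is constant, optional stopping gives (6).

For $n=1$, parts (a) and (b) are trivial, so let $n\ge4$. After $t\le n$ votes, the likelihood ratio against margin 0 is $\Lambda_\theta=(1-\theta^2)^{t/2}e^{S_t\operatorname{artanh}\theta}$. With $z=|S_t|/\sqrt t$ and $|\theta|\le n^{-1/2}$,

$$
\Lambda_\theta^{\pm1}\le e^{1+2z},\qquad|\partial_\theta\Lambda_\theta|=\Lambda_\theta\frac{|S_t-t\theta|}{1-\theta^2}\lesssim\sqrt t\,e^{3z}.
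$$

Take $\sigma=\tau\wedge n$. By (6), $\mathbb E_0[\sigma^2\Lambda_\theta^{\pm1}]\lesssim\mathbb E_0\sigma^2$. Together with Cauchy–Schwarz, this gives $\mathbb E_\theta\sigma^2\asymp\mathbb E_0\sigma^2$. The same holds for each smaller power of 4. Part (a) follows from $\sum_{m\le n}(\tau\wedge m)^2/m\asymp\tau\wedge n$ and Markov's inequality.

On $\{n/4\le\tau<n\}$ we have $(\Lambda_\theta-\Lambda_{\theta'})^2/\Lambda_{\theta''}\lesssim(\theta-\theta')^2\sigma^2e^{8z}/n$. So (6) gives (b).

For (c), with any $n\ge1$, the Poisson Laplace transform gives $\mathbb P_\theta(N<n)\le\exp\{1-x\rho\,\mathbb E_\theta(1-e^{-\tau/n})\}$. Now use $1-e^{-s}\ge(s\wedge1)/2$ and (a). ∎

Part (a) has three consequences that we use below:

$$
f(n)\lesssim\kappa(\theta)\ \text{ if } n\le n(\theta),\qquad \frac{f(n)}n\lesssim\frac{f(m)}m\ \text{ if } m\le n,\qquad \frac{f(n)}n\lesssim\rho\le\kappa(\theta). \tag{7}
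$$

### B.3 The audit term

Call a passing item *neglected* if $f(n(\theta))<c_0\lambda\,n(\theta)$ in its stratum, where $c_0$ is a small constant. We claim that neglected items have mass below $2\epsilon$.

Otherwise, take a measure $\mu\le\nu/2$ of mass $\epsilon$ on them and move it to $\theta=0$, keeping $J$ fixed. The result is a null law. By convexity and $\mathrm{KL}\le\chi^2$, the left side of (5) is at most

$$
\int\rho\sum_u\frac{(Q_\theta(u)-Q_0(u))^2}{Q_\theta(u)+Q_0(u)}\,d\mu\ \lesssim\int\frac{f(n(\theta))}{n(\theta)}\,d\mu\ \le c_0\ell .
$$

Here Lemma B.2(a) handles $|u|\ge n(\theta)$, and (b) handles shorter sequences. For small $c_0$ this contradicts (5).

Now build an audit. In round $l=1,2,\dots$, generate $N$ as in Lemma B.2(c) with $x=C/(c_0\lambda)$. Buy $t=32(l+1)N$ fresh votes, and pass the item if their sum is at most $-\sqrt{2t(l+1)}$.

By Hoeffding's inequality, an item with $\theta\ge0$ ever passes with probability at most $\sum_le^{-(l+1)}<1/2$. A passing item that is not neglected has $N\ge n(\theta)>\theta^{-2}/4$ with probability at least $3/4$. It therefore passes each round with probability at least $1/2$. Its expected cost is $\lesssim1+\kappa(\theta)/\lambda\lesssim\kappa(\theta)/\lambda$, by (7). The total cost on such items is at most $h=CT/\lambda$.

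Stop and flag whenever the audit would exceed $h/\epsilon$ votes. The false-alarm mass is then at most $2\epsilon+\epsilon$, and the cost on passing items is at most $3h$. Hence

$$
T\gtrsim\ell\,H(3\epsilon)/\epsilon. \tag{8}
$$

### B.4 The information collected at each scale

Within a stratum, let $v_0=\min(\nu^+,\nu^-)$. If $v_0=0$, the stratum is labelled correctly at no cost and we omit it. Put $v_i=2^{-i}v_0$ for $1\le i\le I=\lceil\log_2(1/\epsilon)\rceil$.

Let $n_0=0$. For $i\ge1$, let $n_i$ be the largest power of 4 such that both signs have mass at least $2v_i$ on $\{n(\theta)\ge n_i\}$. It is finite because passing items have finite difficulty. For each $i\ge0$ there is then a sign $y_i$ with

$$
\nu(\text{sign }y_i,\ n(\theta)>n_i)\le2v_i. \tag{9}
$$

Define

$$
r_k=\frac1{n_k}\sum_{i=1}^k(2/3)^{k-i}\big(f(n_i)-f(n_{i-1})\big).
$$

Directly from this definition,

$$
r_k\le f(n_k)/n_k,\qquad\sum_{i\le k}n_ir_i\le3f(n_k). \tag{10}
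$$

**Lemma B.3.** $\sum_{\rm strata}\sum_{k=1}^Iv_k\min(1,\lambda/r_k)\lesssim\epsilon$.

*Proof.* Call $k$ *new* if $n_k>n_{k-1}$. If $k$ is not new, then $r_k=\frac23r_{k-1}$, so its term is at most $3/4$ of the preceding term. It suffices to bound the sum $B$ over new indices in all strata.

Order the mass of each sign by decreasing difficulty, splitting atoms as needed. Let $\sigma_{i,+}$ and $\sigma_{i,-}$ be the portions between cumulative masses $v_i$ and $2v_i$. Each has mass $v_i$ and is supported on $\{n(\theta)\ge n_i\}$. Put

$$
\sigma_i=\sigma_{i,+}+\sigma_{i,-},\qquad\omega_k=\tfrac14\sum_{i\le k}(3/4)^{k-i}\sigma_i,\qquad\Delta_k=Q\sigma_{k,+}-Q\sigma_{k,-}.
$$

Then $\sum_k\omega_k\le\sum_i\sigma_i\le\nu$. We claim that, for new $k$,

$$
\rho\sum_u\Delta_k(u)^2/Q\omega_k(u)\lesssim v_kr_k. \tag{11}
$$

For $|u|\ge n_k$, the summand is at most $4Q\sigma_k(u)$. By Lemma B.2(a), these sequences contribute $\lesssim v_kg(n_k)/n_k$. This is at most $v_kr_k$ because $k$ is new.

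Next take a power of four $m$ with $4\le m\le n_k$, and let $i$ satisfy $n_{i-1}<m\le n_i$. Use $\omega_k\ge\frac14(3/4)^{k-i}\sigma_i$, the joint convexity of $(a,b)\mapsto a^2/b$, and Lemma B.2(b). The sequences with $m/4\le|u|<m$ contribute

$$
\lesssim(4/3)^{k-i}\,\frac{v_k^2}{v_i}\,\frac{g(m)}{n_k}=v_k\,(2/3)^{k-i}\,\frac{g(m)}{n_k}.
$$

Summing over $m$ proves (11).

Suppose $B\ge2\epsilon$, since otherwise we are done. For new $k$, put $d_k=(\epsilon/B)\min(1,\lambda/r_k)\le1/2$. In each stratum set

$$
\nu'=\nu+\sum_{k\text{ new}}d_k(\sigma_{k,+}-\sigma_{k,-}).
$$

This raises the failure rate by exactly $\epsilon$, and $\nu/2\le\nu'\le3\nu/2$. By $\mathrm{KL}\le\chi^2$ and Cauchy–Schwarz,

$$
\mathrm{KL}(Q\nu\|Q\nu')\le2\sum_u\frac{(\sum_kd_k\Delta_k(u))^2}{\sum_kQ\omega_k(u)}\le2\sum_kd_k^2\sum_u\frac{\Delta_k(u)^2}{Q\omega_k(u)}.
$$

Now (5) and (11) give $\ell\lesssim\sum_{\rm strata}\sum_kd_k^2v_kr_k\le(\epsilon/B)\lambda\epsilon=\ell\epsilon/B$. Hence $B\lesssim\epsilon$. ∎

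### B.5 Turning the procedure into labelling rules

We use a random-walk form of Wald's (1945) sequential test. Suppose a block of votes returns $+1$ with probability at least $3/4$ on a set $U_+$ of margins, and $-1$ with probability at least $3/4$ on a set $U_-$. An *$(a,b)$-walk* repeats blocks until their sum reaches $a$ or $-b$. Optional stopping gives three facts:

- On $U_+$, it exits at $-b$ with probability at most $3^{-b}$ and uses at most $2a$ blocks on average.
- On $U_-$, it exits at $a$ with probability at most $3^{-a}$ and uses at most $2b$ blocks on average.
- At any margin it uses at most $(a+b)^2$ blocks on average. Indeed, its squared distance from the endpoint opposite to the drift grows by at least 1 per step in expectation.

Errors and costs under a finite measure $\mu$ mean integrals against $\mu$.

**Lemma B.4 (finishing).** *Given $\mu$, a sign $y$, an integer $N\ge1$ and $0<\xi\le1/2$, there is a rule with cost $\lesssim N|\mu|\log^2(1/\xi)$ and error at most $2E$, where*

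$$
E=\xi\mu^y+\mu(\text{sign }y,\ n(\theta)>N).
$$

*Proof.* If $\mu^y=0$, output $-y$. Otherwise, blocks of $O(N)$ votes separate $U_+=\{\text{sign }y,\ n(\theta)\le N\}$ from $U_-=\{\text{sign}-y\}$. Run the walk with $a=\lceil\log(2|\mu|/E)\rceil$ and $b=\lceil\log(1/\xi)\rceil$, and output $y$ exactly when it exits at $a$.

The error on sign $y$ is at most $E$, and the error on sign $-y$ is at most $|\mu|3^{-a}\le E$. The number of blocks integrates to at most $2b|\mu|+2a\mu^y+E(a+b)^2$. We have $Ea^2\lesssim|\mu|$. Since $E\ge\xi\mu^y$, we also have $a\mu^y\lesssim b|\mu|$. The total is $\lesssim b^2|\mu|$. ∎

In a stratum with $\rho>0$, let $\mathcal B_h=\{n_{h-1}<n(\theta)\le n_h\}$ and

$$
K_i=n_i\,\nu(n(\theta)>n_i)+\frac{n_i}{f(n_i)}\sum_{h\le i}9^{h-i}\int_{\mathcal B_h}\kappa\,d\nu .
$$

By (10) and (7), $\sum_{i:\,n_i<n(\theta)}n_ir_i\lesssim\kappa(\theta)$ and $r_in_i/f(n_i)\le1$. Therefore

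$$
\sum_ir_iK_i\lesssim\int\kappa\,d\nu. \tag{12}
$$

**Lemma B.5.** *For $0\le k\le I$ and $\xi_1,\dots,\xi_k\in(0,1/2]$, there is a rule on the stratum with*

$$
\text{error}\lesssim v_k+\sum_{i\le k}\xi_iv_i,\qquad\text{cost}\lesssim\sum_{i\le k}K_i\log^3(1/\xi_i).
$$

*Proof.* The rule runs stages $i=1,\dots,k$ on fresh votes. To "finish at $N$" means to apply Lemma B.4 with sign $y_{i-1}$, tolerance $\xi_i$, and the measure of items arriving at that step with that value of $N$. Stage $i$ has two steps.

1. Generate $N$ as in Lemma B.2(c), with $x=Cn_i\log(1/\xi_i)/f(n_i)$, and abort once $N$ reaches $n_i$. If $N<n_i$, finish at $N$.
2. Otherwise run a walk with $U_+=\{n(\theta)\le n_i\}$ and $U_-=\{n(\theta)>4n_i\}$, using blocks of $O(n_i)$ votes. Let $w$ be the mass arriving at this step. Take $a=\lceil\log(1/\xi_i)\rceil$. Take $b=2$ if $y_i=y_{i-1}$, and $b=2+\lceil\log_+(w/v_i)\rceil$ otherwise. On exit at $a$, finish at $4n_i$. On exit at $-b$, go to the next stage.

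Items that survive all $k$ stages receive sign $-y_k$. Let $\mu_i\le\nu$ be the measure of items that survive the first $i-1$ stages.

*Error.* We show by induction that $\mu_{i+1}^{y_i}\le4v_i$. For $i=0$ this follows from (9). For $i\ge1$, items with $n(\theta)>n_i$ contribute at most $2v_i$, again by (9). The other items survive stage $i$ with probability at most $3^{-b}$. They contribute at most $4v_{i-1}/9$ if $y_i=y_{i-1}$, and at most $3^{-b}w\le v_i$ otherwise. This proves the claim, so the final guess has error at most $4v_k$.

By Lemma B.2(c) and (7), $\mathbb P_\theta(N<n(\theta)\wedge n_i)\le\xi_i$ in step 1. In step 2, an item in $U_-$ is finished with probability at most $\xi_i$. The quantities $E$ from all finishing calls in stage $i$ thus sum to at most $3\xi_i\mu_i^{y_{i-1}}\lesssim\xi_iv_i$.

*Cost.* The walk in step 2 costs $\lesssim n_iwa^2$. This is immediate when $b=2$. When $y_i\ne y_{i-1}$, (9) shows that the arriving mass outside $U_+$ is at most $\min(w,6v_i)$, and $\min(w,6v_i)(a+b)^2\lesssim wa^2$.

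Since $n_iw\le\int\mathbb E_\theta N\,d\mu_i$, the whole stage costs $\lesssim\log^2(1/\xi_i)\int\mathbb E_\theta N\,d\mu_i$. For $n(\theta)>n_i$, use $N\le n_i$. An item in $\mathcal B_h$ with $h\le i$ reaches stage $i$ with probability at most $9^{h-i}$, and it has $\mathbb E_\theta N\le1+x\kappa(\theta)\lesssim x\kappa(\theta)$ by (7). Hence $\int\mathbb E_\theta N\,d\mu_i\lesssim K_i\log(1/\xi_i)$. ∎

### B.6 The integral term

For each integer $s\ge0$, define a rule on all strata as follows. In each stratum, take the largest $k\le I$ such that $r_i\ge2^s\lambda$ for all $1\le i\le k$. Apply Lemma B.5 with $\xi_i=\frac12(2^s\lambda/r_i)^2$. If $\rho=0$, then $k=0$ and the rule simply outputs $-y_0$. Let $e_s$ and $t_s$ be the rule's total error and cost.

If $k<I$, then $v_k=2v_{k+1}$ and $r_{k+1}<2^s\lambda$. Summing geometric series and applying Lemma B.3,

$$
\sum_s2^{-s}e_s\lesssim\sum_{\rm strata}\Big(v_I+\sum_iv_i\min(1,\lambda/r_i)\Big)\lesssim\epsilon .
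$$

Similarly, by (12) and Lemma B.1,

$$
\sum_s2^st_s\lesssim\sum_{\rm strata}\sum_iK_i\sum_{s:\,2^s\lambda\le r_i}2^s\log^3\frac{2r_i}{2^s\lambda}\ \lesssim\ \frac1\lambda\sum_{\rm strata}\sum_ir_iK_i\ \lesssim\ \frac T\lambda .
$$

In particular, $e_0\le C\epsilon$ and $t_s\to0$. Let $v\ge C\epsilon$. If $e_s\le v$ for every $s$, then $L(v)=0$. Otherwise $e_s\le v<e_{s+1}$ for some $s$, and $L(v)\le t_s$. By Cauchy–Schwarz,

$$
\int_{C\epsilon}^\infty\sqrt{L(v)/v}\,dv\ \le\ 2\sum_s\sqrt{t_se_{s+1}}\ \lesssim\ \sqrt{\epsilon T/\lambda}=\epsilon\sqrt{T/\ell}. \tag{13}
$$

Together, (8) and (13) give $T\gtrsim\ell\,\Gamma(C\epsilon)$. ∎

## Appendix C: Proofs for the Case Studies

### C.1 Proof of Theorem 6.1

We bound $L$ and $H$ and apply Theorem 5.2. For both judges, $L(v)=0$ when $v\ge\eta$.

**Upper bounds on $L$.** Run stages $s=0,\dots,S-1$. Stage $s$ uses $O(4^s\log(1/\xi_s))$ votes to distinguish $n(\theta)\le4^s$ from $n(\theta)>4^{s+1}$, with error at most $\xi_s\le2^{-\beta-2}$. If it indicates the former, finish by Lemma B.4 with $N=4^{s+1}$, tolerance $\xi_s$, and $y$ opposite to the judge's verdict. After the last stage, follow the judge.

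By (2), the mass reaching stage $s$ is $\lesssim2^{-\beta s}$. Let $w_s$ be the misjudged part of that mass. Then

$$
\text{error}\lesssim w_S+\sum_s\xi_sw_s,\qquad\text{cost}\lesssim\sum_s2^{(2-\beta)s}\log^2(1/\xi_s).
$$

For $\beta<2$, take $\xi_s=2^{-(\beta+2)(S-s)}$. Judge A has $w_s\lesssim\eta2^{-\beta s}$, so $L(v)\lesssim(v/\eta)^{1-2/\beta}$. Replacing any judge by a fair coin gives $L(v)\lesssim v^{1-2/\beta}$.

For $\beta>2$ and $v<\eta$, take $\xi_s=(v/\eta)2^{-(\beta+2)(s+1)}$ and $S$ large. Since $w_s\le\eta$, both judges have $L(v)\lesssim\log^2(2\eta/v)$.

**Upper bounds on $H$.** Use the same stages, with $v=\eta$ in the second choice of $\xi_s$. Pass an item at stage $s$ if its mean vote is below $-2^{-s-2}$, and flag the survivors. A failing item passes with probability at most $\sum_s\xi_s<1/2$. The false-alarm mass is $\lesssim2^{-\beta S}$. So $H(v)\lesssim v^{1-2/\beta}$ for $\beta<2$, and $H(v)\lesssim1$ for $\beta>2$.

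**Lower bounds.** Work in the stratum that the judge passes. Choose $t\le1/2$ so that both signs have mass at least $8v$ in $[-t,t]$. For $v\le c\eta$, we can take $t\asymp(v/\eta)^{1/\beta}$ for Judge A and $t\asymp v^{1/\beta}$ for Judge B.

A rule with error $v$ labels some margin in $[0,t]$ correctly with probability at least $3/4$. It does the same on at least half of the passing mass in $[-t,0)$. One vote has divergence $O(t^2)$ between such margins, so these passing items cost $\gtrsim t^{-2}$ votes each. Thus $L(v)\gtrsim t^{\beta-2}$, which matches the upper bounds for $\beta<2$.

Comparing passing items with margin 0 in their own stratum gives $H(v)\gtrsim v^{1-2/\beta}$ in the same way, for any judge and small $v$. Also $H(v)\gtrsim1$ by (4).

Finally, $L(c\eta)\gtrsim1$ for both judges. The decision to buy a first vote is independent of $\theta$ given $J$. A rule with small cost therefore leaves most of the judge-passed stratum without votes, and it has error $\gtrsim\eta$ there.

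**Conclusion.** Let $\epsilon\le c\eta$. For $\beta<2$, the integral in (1) has order $\sqrt\eta\int_{\epsilon/\eta}^1u^{-1/\beta}du$ for Judge A and $\int_\epsilon^\eta v^{-1/\beta}dv$ for Judge B. For $\beta>2$ it has order $\sqrt\eta$. If $\epsilon>c\eta$, the audit term dominates. Substitution gives the table. The first row uses only bounds that hold for every judge. ∎

### C.2 Proof of Corollary 6.2

Set $\alpha=1/2+8\epsilon$, and certify when the estimate is below $1/2+4\epsilon$. By Chebyshev's inequality, this test has power at least $15/16$ at $\nu$. It has Type-I error at most $1/16$ at every null law between $\nu/2$ and $3\nu/2$.

The proof of (13) uses validity only in Lemma B.3, and only against such laws. So (13) applies with margin $8\epsilon$ and $\zeta=0.1$. Appendix C.1 with $\beta=1$ and $\eta=1/2$ gives $L(v)\gtrsim1/v$ for small $v$. Hence $\log(1/\epsilon)\lesssim\epsilon\sqrt T$ for small $\epsilon$. ∎
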